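\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\setlength{\parindent}{0in}
\parskip 7.2pt

\title[Sparse approximation of inverse Mat\'ern matrices]{Row Combinations for Coherent Sampling Systems: Sparse Spectral Approximation of Inverse Mat\'ern Matrices on Arbitrary Point Sets in Fixed Dimension}
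\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Samples taken at nearby points give nearly parallel equations, and these slow down the Kaczmarz method. Needell and Ward showed that combining two rows at a time helps. We prove that for point samples of a Sobolev function, combinations of a bounded number of rows remove the ill-conditioning altogether. Let $\mtx{M}$ be the Mat\'ern covariance matrix of smoothness $\nu>0$ on any $N$ distinct points of $\R^d$, plus any nonnegative diagonal matrix. For every $\varepsilon\in(0,1)$ there is a matrix $\mtx{L}$, with $O(N/\varepsilon^2)$ rows and at most $C\varepsilon^{-C}$ nonzero entries in each row, such that $(1-\varepsilon)\mtx{M}^{-1}\preceq\mtx{L}^T\mtx{L}\preceq(1+\varepsilon)\mtx{M}^{-1}$. The constant $C$ depends only on $d$ and $\nu$, and nothing is assumed about the spacing of the points. For fixed $d$, $\nu$ and $\varepsilon$, every such covariance is therefore spectrally $\varepsilon$-close to that of a Gaussian Markov random field with $O(N)$ edges. Polynomial dependence on $1/\varepsilon$ is necessary in this generality. The theorem asserts existence: its constants are very large, and we give no fast construction of $\mtx{L}$.
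\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let
$$
\mtx{A}\vct{z}=\vct{b}
$$
be a consistent real linear system, and let $\vct{z}$ denote its solution of least norm. The randomized Kaczmarz method starts from $\vct{z}_0=\vct{0}$. At each step it draws a row with probability proportional to its squared norm and projects onto the hyperplane of that equation. Strohmer and Vershynin~\cite{SV} proved that
\begin{equation}\label{eq:SV}
\E\|\vct{z}_t-\vct{z}\|^2\le\Big(1-\frac1{R}\Big)^t\|\vct{z}\|^2,\qquad R=\frac{\|\mtx{A}\|_F^2}{\sigma_{\min}^2},
\end{equation}
where $\sigma_{\min}$ is the least nonzero singular value of $\mtx{A}$. The number $R$ is at least the rank of $\mtx{A}$, and it can be arbitrarily large when rows are nearly parallel.

Needell and Ward~\cite{NW} met this difficulty in reconstruction from nonuniform samples, where close points give coherent rows. Their remedy is to project onto the solution set of two equations at once. Their refined bound involves a second, overdetermined matrix $\mtx{\Omega}$, whose rows are normalized differences of rows of $\mtx{A}$. Later analyses of larger blocks, such as~\cite{NT,DY}, give rates in terms of a paving or of the spectrum of $\mtx{A}$.

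The matrix $\mtx{\Omega}$ suggests a different question. In a sampling problem, can one form new equations, each from a bounded number of the old ones, so that the new system is almost perfectly conditioned wherever the samples lie? We show that one can, when the signal is modelled in a Sobolev space.

\subsection{Coherent sampling systems}

Fix a dimension $d\ge1$ and a real number $\nu>0$, and put $m=\nu+d/2$. The Mat\'ern kernel
$$
K(x)=(2\pi)^{-d}\int_{\R^d}(1+|\omega|^2)^{-m}e^{i\omega\cdot x}\,d\omega
$$
is the reproducing kernel of $H^m(\R^d)$. Take distinct points $x_1,\dots,x_N\in\R^d$ and noise levels $\sigma_1,\dots,\sigma_N\ge0$. The sampling system is
\begin{equation}\label{eq:system}
F(x_i)+\sigma_iv_i=b_i\quad(1\le i\le N),\qquad \vct{z}=(F,\vct{v})\in H^m(\R^d)\oplus\R^N .
\end{equation}
Its least-norm solution is the Sobolev smoothing spline, or equivalently the kriging predictor. The Gram matrix of its rows is
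\begin{equation}\label{eq:M}
\mtx{M}=\mtx{A}\mtx{A}^*=\big(K(x_i-x_j)\big)_{i,j}+\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2),
\end{equation}
which is positive definite. A system of row combinations has the form $\mtx{\Omega}=\mtx{L}\mtx{A}$. It is well conditioned on the row space of $\mtx{A}$ exactly when $\mtx{L}^T\mtx{L}$ is close to a multiple of $\mtx{M}^{-1}$.

Sparse approximations of $\mtx{M}^{-1}$ have long been sought, both as preconditioners for radial basis function interpolation~\cite{BCM} and as Markov models in spatial statistics~\cite{Vec,LRL}. The strongest guarantees we know are those of Sch\"afer, Sullivan and Owhadi~\cite{SSO} and of Sch\"afer, Katzfuss and Owhadi~\cite{SKO}. For Green's functions of elliptic operators, they compute approximate inverse Cholesky factors with $O(N\log^d(N/\varepsilon))$ entries in nearly linear time. Their constants depend on the ratio of the fill distance to the smallest gap, so arbitrarily clustered points are not covered. For integer $m$, Angleitner, Faustmann and Melenk~\cite{AFM} allow polynomially small gaps, but they approximate the inverse by a hierarchical matrix and not by a sparse one.

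The same question occurs in Whitney extension theory, because without noise $\vct{b}^T\mtx{M}^{-1}\vct{b}$ is the squared trace norm of $\vct{b}$ in $H^m$. For Sobolev spaces of integer order and exponent $p>d$, Fefferman, Israel and Luli~\cite{FIL} expressed the trace norm, up to a constant factor, through $O(N)$ linear functionals. They asked whether each functional can be made to depend on boundedly many values, and they pointed to the sparsification theorem of~\cite{BSS} as a possible tool. Shvartsman~\cite{Sh12} obtained such functionals for second derivatives in the plane with $p>2$. The condition $p>d$ excludes the Hilbert case in every dimension $d\ge2$.

Our main result treats the Hilbert case for every dimension and every smoothness, and it does so to any relative accuracy.

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $\nu>0$ there is a constant $C$ with the following property. Let $\mtx{M}$ be given by~\eqref{eq:M}, with arbitrary distinct points and arbitrary noise levels $\sigma_i\ge0$, and let $0<\varepsilon<1$. Then there is a matrix $\mtx{L}$ with at most $\lceil16N/\varepsilon^2\rceil$ rows, each having at most $C\varepsilon^{-C}$ nonzero entries, such that
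$$
(1-\varepsilon)\mtx{M}^{-1}\preceq\mtx{L}^T\mtx{L}\preceq(1+\varepsilon)\mtx{M}^{-1}.
$$
\end{theorem}

Such a matrix defines the following method.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
\textbf{Kaczmarz method with combined rows.}\\[3pt]
\textbf{Input:} the system~\eqref{eq:system} and a matrix $\mtx{L}$ with rows $\xi_j^T$.\\[3pt]
Set $\vct{z}_0=\vct{0}$. For $t=1,2,\dots$:\\
\hspace*{1.5em}draw $j$ with probability proportional to $\xi_j^T\mtx{M}\xi_j$;\\[2pt]
\hspace*{1.5em}set $\displaystyle\vct{z}_t=\vct{z}_{t-1}+\frac{\xi_j^T(\vct{b}-\mtx{A}\vct{z}_{t-1})}{\xi_j^T\mtx{M}\xi_j}\,\mtx{A}^*\xi_j$.
\end{minipage}}
\end{center}

\begin{corollary}\label{cor:rk}
With $\mtx{L}$ from Theorem~\ref{thm:main}, each step uses at most $C\varepsilon^{-C}$ equations of~\eqref{eq:system}, and
$$
\E\|\vct{z}_t-\vct{z}\|^2\le\Big(1-\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1N\Big)^t\|\vct{z}\|^2 .
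$$
\end{corollary}

\begin{proof}
The matrix $\mtx{\Omega}=\mtx{L}\mtx{A}$ has the same row space as $\mtx{A}$. Its $N$ nonzero squared singular values are the eigenvalues of $\mtx{M}^{1/2}\mtx{L}^T\mtx{L}\mtx{M}^{1/2}$. Apply~\eqref{eq:SV} to $\mtx{\Omega}\vct{z}=\mtx{L}\vct{b}$.
\end{proof}

\begin{remarks}
\textbf{1.} Every system of rank $N$ has $R\ge N$. The combined system thus attains the smallest possible $R$ up to the factor $(1+\varepsilon)/(1-\varepsilon)$.

\textbf{2.} The matrix $\mtx{L}^T\mtx{L}$ has $O_{d,\nu,\varepsilon}(N)$ nonzero entries. It is the precision matrix of a Gaussian Markov random field on the given points, with no latent variables. Under this field every linear functional has its Mat\'ern variance up to a factor between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$.

\textbf{3.} The points and noise levels can be rescaled, so the theorem is uniform in the variance and the correlation length of the kernel.

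\textbf{4.} The theorem proves that $\mtx{L}$ exists. Unlike~\cite{SSO,SKO}, it does not supply a fast algorithm for finding it.
\end{remarks}

\subsection{Organization}
Section~\ref{sec:main} proves a finiteness principle for fitting vector-valued data by polynomials on a weighted tree. Section~\ref{sec:noise} transfers it to $\R^d$ and obtains, by duality, a constant-factor approximation for systems with positive noise. Section~\ref{sec:improve} improves the factor to $1\pm\varepsilon$ and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:discuss} gives a lower bound on the sparsity and lists open questions.

\section{Main Results}\label{sec:main}

A finiteness principle says that data can be fitted as soon as each of its subsets of bounded size can be fitted. Fefferman~\cite{F05} proved the basic result of this kind, for functions with bounded derivatives. We borrow from his work the induction over sets of monomials and the device of rescaling coordinates until one monomial dominates. Passing through trees goes back to the Lipschitz selection theory of Shvartsman and Fefferman~\cite{Sh08,FS}, and Helly's theorem is used to reduce the number of points in~\cite{BM,Sh08}. The difficulty here is that the tolerances may rise and fall arbitrarily often along a branch.

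In this section we fix integers $d,n\ge1$, and $C$ denotes constants depending only on them. Let $\cP$ be the space of real polynomials on $\R^d$ of degree at most $n$, and let $D=\dim\cP$. Let $\cH$ be a finite-dimensional Euclidean space, so that $\cP\otimes\cH$ consists of polynomials with coefficients in $\cH$. No constant depends on $\cH$. We write $J_xG$ for the Taylor polynomial of $G$ of degree $n$ at $x$.

A \emph{scale tree} is a finite rooted tree with at least one edge. Each node $s$ has a center $x_s\in\R^d$, a scale $\delta_s>0$ and a tolerance $e_s>0$. A node $r$ and its parent $r^-$ must satisfy
\begin{equation}\label{eq:tree}
\delta_r=\tfrac12\delta_{r^-},\qquad\|x_r-x_{r^-}\|_\infty\le3\delta_{r^-},\qquad e_r\ge2^{-n-1/2}e_{r^-}.
\end{equation}
We write $s<r$ if $r$ is a proper descendant of $s$. Nodes other than leaves are called \emph{inner}. The cube $I_s=\{x:\|x-x_s\|_\infty\le6\delta_s\}$ contains the centers of all descendants of $s$. For a polynomial $P$ put
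$$
|P|_s=\sum_\alpha|\partial^\alpha P(x_s)|\,\delta_s^{|\alpha|}/\alpha!\,.
$$

\emph{Data} are maps $g$ from the leaves to $\cH$ or to $\R$. A polynomial $P$ is identified with the data $\lambda\mapsto P(x_\lambda)$. Let $s$ be inner and let $S$ be a set of leaves below $s$. A \emph{fit of $g$ on $S$ from $s$ with cost $A$} is a family $(P_r)_{r\ge s}$ of polynomials of degree at most $n$ such that
$$
P_s=0,\qquad|P_r-P_{r^-}|_r\le Ae_r\quad(r>s),\qquad P_\lambda(x_\lambda)=g(\lambda)\quad(\lambda\in S).
$$
For real $g$ let $\|g\|_{s,S}$ be the least cost of such a fit. This is a norm on $\R^S$.

\begin{theorem}\label{thm:tree}
There are $k_0$ and $C$, depending only on $d$ and $n$, with the following property. Let $g$ be $\cH$-valued data on a scale tree with root $s$. Suppose that $\|\langle g,h\rangle\|_{s,S}\le1$ for every unit vector $h\in\cH$ and every set $S$ of at most $k_0$ leaves. Then $g$ has a fit on all leaves from $s$ with cost $C$.
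\end{theorem}

We begin with a weak form, in which the constant may depend on the number of leaves. It fixes the value of $k_0$.

\begin{lemma}\label{lem:helly}
There is $k_0=k_0(d,n)$ such that, for real data $g$,
$$
\|g\|_{s,S}\le C(d,n,|S|)\max\{\|g\|_{s,S'}:S'\subset S,\ |S'|\le k_0\}.
$$
\end{lemma}

\begin{proof}
By induction on $|S|$, it is enough to assume that $|S|$ is large and that every proper subset of $S$ has a fit with cost $1$, and to find a fit on $S$ with cost $C|S|$. We work in the subtree spanned by $s$ and $S$.

Suppose first that some node $t$ has at least $D+2$ children. For each child, consider the convex set of those $P_t\in\cP$ that can be continued with cost $1$ through that child so as to match the data below it. Consider also the convex set of values $P_t$ taken by fits with cost $1$ on the leaves not below $t$. Any $D+1$ of these sets leave out a child, so they intersect. By Helly's theorem all of them intersect, and $S$ has a fit with cost $1$.

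Otherwise there is a leaf $\lambda$ whose path contains branching nodes $t_0<\dots<t_q$, with $(D+1)^{q+1}\ge|S|\ge q$. Call $\{r:t_{i-1}<r\le t_i\}$ the $i$th segment, and put
$$
L_i^j=\sum_{t_{i-1}<r\le t_i}e_r\delta_r^{-j}\qquad(1\le i\le q,\ 0\le j\le n).
$$
Let $P^{(j)}$ be the homogeneous part of degree $j$ of $P$ about $x_\lambda$, with its coefficient norm. For nodes $r$ on the path, $|P|_r$ is comparable to $\max_j\delta_r^j\|P^{(j)}\|$. A fit with cost $1$ therefore changes $P^{(j)}$ by at most $CL_i^j$ across segment $i$. Conversely, changes of size at most $AL_i^j$, one for each $j$, can be made across that segment with cost $CA$: give node $r$ the fraction $e_r\delta_r^{-j}/L_i^j$ of the change in degree $j$.

Say that $i$ \emph{dominates} $i'$ in degree $j$ if $L_i^j\ge L_{i'}^j$. For $i<i'$ the ratio $L_{i'}^j/L_i^j$ increases with $j$. Hence an index that dominates a later index in degree $j$ does so in all lower degrees.

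\emph{Claim.} Let $p=D+1$. If $q$ is large enough, there are indices $i_1<\dots<i_p$ such that each degree $j$ is of one of two types. In a \emph{forward} degree, each $i_a$ dominates all of $[i_a,i_p]$. In a \emph{backward} degree, each $i_a$ dominates all of $[i_1,i_a]$.

For a single sequence of at least $4^{p'}$ numbers, one finds $p'$ terms of one of these types as follows. Pick a largest term, keep the longer side of it, and repeat $2p'$ times. The terms after which we kept the right side are of forward type, and the others are of backward type.

To prove the claim we treat $j=n,n-1,\dots,0$ in turn, maintaining a long list of indices with two properties:
\begin{enumerate}
\item[(i)] all degrees above $j$ are backward for the list;
\item[(ii)] every unlisted index within the range of the list is dominated, in degrees at most $j$, by the preceding listed index.
\end{enumerate}
At first all indices are listed. Apply the single-sequence statement to the listed values $L_i^j$. If the chosen terms are of forward type, then by (ii) they are forward among all indices in degree $j$, and hence in all lower degrees. Together with (i) this proves the claim. If they are of backward type, take as the new list those listed indices, from the first chosen term to the last, at which $L_i^j$ equals its running maximum over that range. This list contains the chosen terms. By (ii), degree $j$ is backward for it, and every other index in its range is dominated in degree $j$ by the preceding member. So (i) and (ii) hold with $j-1$ in place of $j$. After $j=0$, property (i) gives the claim. Each round keeps a list of at least logarithmic length, so a value of $q$ depending only on $d$ and $n$ suffices.

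Now remove the edges and the interior nodes of the segments $i_1,\dots,i_p$. The subtree falls into $D+2$ pieces. Each contains a branching node, and so each contains a leaf of $S$. To a fit with cost $1$ associate $Z\in\cP$, where $Z^{(j)}=P^{(j)}_{t_{i_p}}$ in forward degrees and $Z^{(j)}=P^{(j)}_{t_{i_1-1}}$ in the other degrees. By the claim,
\begin{equation}\label{eq:center}
\|(P_t-Z)^{(j)}\|\le CqL_{i_a}^j\qquad\text{for }t\in\{t_{i_a-1},t_{i_a}\}\text{ and all }a,j.
\end{equation}
For each piece, consider the set of $Z\in\cP$ for which there are polynomials on that piece that have cost $1$, match the data there, vanish at $s$ if the piece contains $s$, and satisfy~\eqref{eq:center} at the segment ends lying in the piece. These $D+2$ sets are convex. Any $D+1$ of them intersect, because the leaves of $D+1$ pieces form a proper subset of $S$. Helly's theorem gives a common $Z$. The corresponding polynomials at the two ends of segment $i_a$ differ by at most $2CqL_{i_a}^j$ in degree $j$. They can therefore be joined with cost $Cq$.
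\end{proof}

For an inner node $s$ and $\cH$-valued data $g$ define
$$
[g]_s=\max_{|h|=1}\ \max_{|S|\le k_0}\|\langle g,h\rangle\|_{s,S}=\max_{\xi\in\Xi_s}|\xi(g)|.
$$
Here $S$ runs over sets of leaves below $s$, the compact set $\Xi_s$ is the union of the dual unit balls of these norms, and $\xi(g)=\sum_\lambda\xi_\lambda g(\lambda)$.

\begin{lemma}\label{lem:basic}
Let $s$ be an inner node.
\begin{enumerate}
\item[(a)] Let real functions $G_r$, $r>s$, satisfy $\delta_r^{|\alpha|}|\partial^\alpha G_r|\le Ae_r$ on $I_r$ for $|\alpha|\le n+1$. If $g(\lambda)=\sum_{s<r\le\lambda}G_r(x_\lambda)$ on $S$, then $\|g\|_{s,S}\le CA$.
\item[(b)] For polynomials $G$ of degree at most $2n$ we have $[G]_s\le C|G|_s/e_s$. For $P\in\cP$ we have $[Pg]_s\le C|P|_s[g]_s$.
\item[(c)] If $t>s$ is inner, there are $u_r\in\cP\otimes\cH$, $s<r\le t$, with
$$
|u_r|_r\le C[g]_s\,e_r,\qquad\Big[g-\sum_{s<r\le t}u_r\Big]_t\le C[g]_s .
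$$
\item[(d)] If $r$ is an inner child of $s$, then $[g]_r\le C_0[g]_s$, with $C_0=C_0(d,n)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $P_t=J_{x_t}\sum_{s<r\le t}G_r$. Taylor's theorem and~\eqref{eq:tree} give
$$
|P_t-P_{t^-}|_t\le CA\sum_{s<r\le t}(\delta_t/\delta_r)^{n+1}e_r\le CAe_t\sum_{s<r\le t}(\delta_t/\delta_r)^{1/2}\le CAe_t .
$$

(b) Apply (a) to real components. For the first bound take $G_r=G$ at the children of $s$ and $G_r=0$ elsewhere. For the second multiply the increments of a fit by $P$.

(c) Choose at most $D$ elements $\xi_i\in\Xi_t$ whose restrictions to $\cP$ form a basis of largest volume for the span of all such restrictions. By Cramer's rule, for each $\xi\in\Xi_t$ there are numbers $|c_i|\le1$ such that $\zeta=\xi-\sum c_i\xi_i$ annihilates $\cP$.

Any set of at most $(D+1)k_0$ leaves has an $\cH$-valued fit from $s$ with cost $C[g]_s$. Indeed, the values of $g$ there span a space of bounded dimension, and Lemma~\ref{lem:helly} applies to each coordinate. Let $(P_r)$ be such a fit on the supports of the $\xi_i$, and set $u_r=P_r-P_{r^-}$. Then $(P_r-P_t)_{r\ge t}$ is a fit of $g-P_t$ from $t$, so $|\xi_i(g-P_t)|\le C[g]_s$. Given $\xi$, let $(P'_r)$ be a fit that covers the support of $\xi$ as well. Then $|\zeta(g-P_t)|=|\zeta(g-P'_t)|\le C[g]_s$. Adding these bounds gives $|\xi(g-P_t)|\le C[g]_s$.

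(d) Combine (c) for $t=r$ with (b).
\end{proof}

Part (c) loses only one constant factor however far apart $s$ and $t$ are. It does not yet give a fit, because the increments depend on the destination $t$. To build increments that serve all destinations we need the next lemma. It says that the shape of a slowly changing polynomial has bounded variation as the scale shrinks. Vectors are indexed by $\{\alpha:|\alpha|\le n\}$, and for a probability vector $p$ we write $v(p)=\sum_{|\alpha|\ne|\beta|}p_\alpha p_\beta$.

\begin{lemma}\label{lem:profile}
Let $H=\operatorname{diag}(2^{-|\alpha|})$. Let $z_1,\dots,z_q$ be nonzero nonnegative vectors with $\|z_{i+1}-Hz_i\|_1\le a_i\|z_i\|_1$ and $\sum a_i\le4$. Then the vectors $\bar z_i=z_i/\|z_i\|_1$ satisfy
$$
\sum_{i<q}\|\bar z_{i+1}-\bar z_i\|_1+\sum_{i\le q}v(\bar z_i)\le C_1,\qquad C_1=C_1(n).
$$
\end{lemma}

\begin{proof}
For a probability vector $p$ let $\tilde p=Hp/\|Hp\|_1$ and $\phi(p)=\sum|\alpha|p_\alpha\in[0,n]$. We have $2^{-n}\le\|Hp\|_1\le1$ and
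$$
\tilde p_\alpha-p_\alpha=\|Hp\|_1^{-1}\sum_\beta p_\alpha p_\beta\big(2^{-|\alpha|}-2^{-|\beta|}\big).
$$
Hence $\|\tilde p-p\|_1\le2^nv(p)$. Symmetrizing in $\alpha$ and $\beta$ gives $\phi(p)-\phi(\tilde p)\ge2^{-n-1}v(p)$. For $p=\bar z_i$ the hypothesis gives $\|\bar z_{i+1}-\tilde p\|_1\le2^{n+1}a_i$. Summing the changes of $\phi$ bounds $\sum v(\bar z_i)$, and the bound on the variation follows.
\end{proof}

Call a set $\cA\subset\{\alpha:|\alpha|\le n\}$ \emph{upper} if $\alpha\in\cA$, $\beta\ge\alpha$ and $|\beta|\le n$ imply $\beta\in\cA$. The space $V_\cA=\operatorname{span}\{x^\alpha:|\alpha|\le n,\ \alpha\notin\cA\}$ is then invariant under translations. For $\tau\in[1,\infty)^d$ and a node $r$, let
$$
\pi_\alpha^\tau(x)=\frac{(x-x_r)^\alpha}{\tau^\alpha\delta_r^{|\alpha|}} .
$$
Let $|P|_{r,\tau}$ be the sum of the norms of the coefficients of $P$ in this basis. Thus $|P|_r\le|P|_{r,\tau}\le C_\tau|P|_r$ for degrees at most $2n$. For inner $r$ define
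$$
\gamma_r(\cA,\tau,\eta)=\max_{\alpha\in\cA}\ \min\big\{e_r[\varphi]_r:\varphi\in\cP,\ |\varphi-\pi_\alpha^\tau|_{r,\tau}\le\eta\big\},
$$
with $\gamma_r=0$ if $\cA$ is empty. When $\gamma_r$ is small, each monomial in $\cA$ is close to a polynomial that the data hardly detect. The main lemma says that these monomials are then not needed.

\begin{lemma}\label{lem:main}
For each upper set $\cA$ there is $\eta=\eta(\cA)\in(0,\frac12]$ with the following property. For all $\tau\in[1/\eta,\infty)^d$ and $\Gamma\ge0$ there is a constant $B=B(\cA,\tau,\Gamma)$ such that the following holds for every scale tree, every inner node $s$ and all $\cH$-valued data $g$. On the set
$$
\cR=\Big\{\text{inner }t\ge s:\ \sum_{s<r\le t}\gamma_r(\cA,\tau,\eta)\le\Gamma\Big\}
$$
there are $P_t\in V_\cA\otimes\cH$ with $P_s=0$ and
$$
[g-P_t]_t\le B[g]_s,\qquad|P_t-P_{t^-}|_t\le B[g]_s\,e_t\quad(t\ne s).
$$
\end{lemma}

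The proof repeatedly replaces the current polynomial by a freshly computed one. The replacement must be gradual when the two are far apart. In that case, however, their difference is a large polynomial that the data hardly detect. This lets us enlarge $\cA$, and the induction hypothesis carries both polynomials along until the replacement is complete.

\begin{proof}
By homogeneity assume $[g]_s=1$. Write $V=V_\cA$ and $\gamma_r=\gamma_r(\cA,\tau,\eta)$.

\emph{Step 1: fresh polynomials.} We show that for any $\eta\le\frac12$ there is $B_0=B_0(\tau,\Gamma)\ge1$ such that each $t\in\cR$ has a polynomial
\begin{equation}\label{eq:fresh}
\widehat P_t\in V\otimes\cH\qquad\text{with}\qquad[g-\widehat P_t]_t\le B_0 .
\end{equation}
At a node $r$ take minimizers $\varphi_\alpha$ in the definition of $\gamma_r$. Their coefficients indexed by $\cA$ form a matrix within $\frac12$ of the identity in the $\ell^1$ operator norm. So every $u\in\cP\otimes\cH$ is the sum of an element of $V\otimes\cH$ and a polynomial $u'=\sum c_\alpha\varphi_\alpha$ with $\sum|c_\alpha|\le2|u|_{r,\tau}$. In particular $[u']_r\le C_\tau\gamma_r|u|_r/e_r$.

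Fix $t$. For $s\le r\le t$ let $A_r$ be the least number such that $\inf_{P\in V\otimes\cH}[f-P]_t\le A_r[f]_r$ for all data $f$. Then $A_t\le1$. Apply Lemma~\ref{lem:basic}(c) from $r$ to $t$ and split each increment as above. This gives
$$
A_r\le C+C_\tau\sum_{r<r'\le t}\gamma_{r'}A_{r'} .
$$
The discrete Gr\"onwall inequality yields $A_s\le Ce^{C_\tau\Gamma}$, which proves~\eqref{eq:fresh}.

If $V=\{0\}$, this proves the lemma with $\eta=\frac12$. We now argue by downward induction on $\cA$. Let $\eta'$ be the least of the numbers $\eta(\cA')$ over upper sets $\cA'\supsetneq\cA$.

\emph{Step 2: labels and constants.} Let $\Theta=(2D/\eta')^2$. Let $\mathcal W$ consist of the vectors $\rho$ with $\rho_i=\Theta^{\,l(n+1)^{i-1}}$, for $l=0,\dots,D^2$. Let $U$ be the largest of the numbers $\rho^\beta$ with $\rho\in\mathcal W$ and $|\beta|\le n$. A \emph{label} is a pair $(\alpha,\rho)$ with $|\alpha|\le n$ and $\rho\in\mathcal W$. It is \emph{valid} for a probability vector $p$ if
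\begin{equation}\label{eq:valid}
\sum_{\beta\ne\alpha}p_\beta\rho^\beta\le\eta'p_\alpha\rho^\alpha ,
\end{equation}
and \emph{strongly valid} if this holds with $\eta'/2$ in place of $\eta'$.

Every $p$ has a strongly valid label. To see this, note that the ratio of two nonzero terms $p_\beta\rho^\beta$ is a geometric sequence in $l$ that changes by a factor of at least $\Theta$ at each step. It lies in $(\Theta^{-1/2},\Theta^{1/2})$ for at most one $l$. For some $l$ no ratio lies there, and we let $\alpha$ index the largest term.

A valid label satisfies $p_\alpha\rho^\alpha\ge\frac12$. The difference of the two sides of~\eqref{eq:valid} is $U$-Lipschitz in $p$ for the $\ell^1$ norm. A strongly valid label therefore stays valid within $\ell^1$ distance $\chi=\eta'/(4U)$.

The \emph{profile} of a nonzero polynomial at $r$ is the vector of norms of its coefficients in the basis $\pi_\alpha^\tau$, normalized to have sum one. Choose $\eta>0$ with
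$$
U\eta\le\eta',\qquad(1+6\eta)^n-1\le\chi/8 .
$$
Since $\tau_i\ge1/\eta$, moving the center of this basis to any point of $I_r$ changes the coefficients of $P$ by at most $\frac\chi8|P|_{r,\tau}$ in total. So it changes the profile by at most $\chi/4$. The terms of degree above any given $j$ transform among themselves, so the mass of the profile on these terms changes by a factor of at most $4$.

Set
$$
J=\lceil1+2C_1/\chi\rceil,\qquad\Gamma'=\Gamma+C_2U^2,
$$
where $C_2=C_2(d,n)$ is determined in Step 4. Let $B'\ge1$ bound $B(\cA',\tau\rho,\Gamma')$ for all upper $\cA'\supsetneq\cA$ and all $\rho\in\mathcal W$, with $\tau\rho$ the coordinatewise product. Put
$$
B_1=C_0B_0(B')^J,\qquad B_2=B_1(B')^J,\qquad\Lambda=2(C_0+C_\tau)B_2,
$$
where $C_\tau$ is the constant in $|P|_{r,\tau}\le C_\tau|P|_r$. The order of these choices matters: $J$, $\Gamma'$ and $B'$ do not depend on $\Lambda$.

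\emph{Step 3: one replacement.} A replacement starts at a node $a\in\cR$ where $P_a\in V\otimes\cH$ has been defined and $[g-P_a]_a\le B_1$. The first one starts at $s$. Set $X_a=P_a$, $Y_a=\widehat P_a$ and $w_a=0$. We write $\Delta_r=Y_r-X_r$. For each child $r\in\cR$ of a node at which the replacement is still running, put
$$
\omega_r=\frac{\Lambda e_r}{|\Delta_{r^-}|_{r,\tau}}\in(0,\infty],\qquad w_r=\min\{1,w_{r^-}+\omega_r\}.
$$

If $w_r=1$, set $X_r=X_{r^-}$ and $Y_r=Y_{r^-}$. The replacement then ends at $r$.

If $w_r<1$, look at the profile of $\Delta_{r^-}$ at $r$. If $r^-=a$, or if the current label is not valid for this profile, a new \emph{phase} begins at $r$. We choose a strongly valid label $(\alpha,\rho)$ and put
$$
\cA'=\cA\cup\{\beta\ge\alpha:|\beta|\le n\}.
$$
Since $\Delta_{r^-}\in V\otimes\cH$, we have $\alpha\notin\cA$. Apply the induction hypothesis for $(\cA',\tau\rho,\Gamma')$ at the node $r^-$, once to $g-X_{r^-}$ and once to $g-Y_{r^-}$. Adding the resulting polynomials to $X_{r^-}$ and $Y_{r^-}$ defines $X$ and $Y$ at $r$, and at its descendants for as long as the phase lasts. They remain in $V\otimes\cH$ because $V_{\cA'}\subset V$.

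In both cases the output is $P_r=(1-w_r)X_r+w_rY_r$.

As long as at most $J$ phases have begun along the path, the induction hypothesis gives, at nodes with $w_r<1$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
{}[g-X_r]_r\le B_2,\qquad[g-Y_r]_r\le B_0(B')^J,\\
|X_r-X_{r^-}|_r\le B_2e_r,\qquad|Y_r-Y_{r^-}|_r\le B_2e_r .
\end{gathered}
\end{equation}

\emph{Step 4: the construction is legitimate.} We must show that at most $J$ phases begin along any path, and that each phase stays in the set where the induction hypothesis applies. Let $a=r_0<r_1<\dots<r_q$ be consecutive nodes of $\cR$ with $w_{r_q}<1$. Assume both assertions up to $r_{q-1}$, so that~\eqref{eq:bounds} holds there. Let $p_i$ be the profile of $\Delta_{r_{i-1}}$ at $r_i$, for $1\le i\le q$.

Let $z_i$ be the vector of coefficient norms of $\Delta_{r_{i-1}}$ in the basis with scale $\tau\delta_{r_i}$ and center $x_{r_q}$. Then $\|\bar z_i-p_i\|_1\le\chi/4$. For $i<q$,
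$$
\|z_{i+1}-Hz_i\|_1\le2|\Delta_{r_i}-\Delta_{r_{i-1}}|_{r_i,\tau}\le2\Lambda e_{r_i}\le4\omega_{r_i}\|z_i\|_1 .
$$
Since $\sum_i\omega_{r_i}<1$, Lemma~\ref{lem:profile} applies. Between the beginnings of two successive phases $p_i$ moves by more than $\chi$, so $\bar z_i$ moves by more than $\chi/2$. Hence at most $J$ phases begin up to and including $r_q$.

Now let $r=r_i$ belong to a phase with label $(\alpha,\rho)$, and let $o_i$ be the mass of $p_i$ in degrees above $|\alpha|$. The entry of $\bar z_i$ at $\alpha$ is at least $1/(2U)-\chi/4\ge1/(4U)$. Therefore $o_i\le16U\,v(\bar z_i)$. We estimate $\gamma_r(\cA',\tau\rho,\eta')$ one monomial at a time.

For $\beta\in\cA$ take the minimizer $\varphi_\beta$ of Step 1. The polynomial $\rho^{-\beta}\varphi_\beta$ is within $U\eta\le\eta'$ of $\pi_\beta^{\tau\rho}$ in the norm $|\cdot|_{r,\tau\rho}$. It contributes at most $\gamma_r$.

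For $\beta=\alpha+\beta'$, write the coefficient of $\pi_\alpha^{\tau\rho}$ in $\Delta_{r^-}$ as $ch$, with $c>0$ and $h$ a unit vector. Put $\varphi=\langle\Delta_{r^-},h\rangle/c$. Validity of the label gives $c\ge\frac12|\Delta_{r^-}|_{r,\tau}$ and $|\varphi-\pi_\alpha^{\tau\rho}|_{r,\tau\rho}\le\eta'$. By~\eqref{eq:bounds} and Lemma~\ref{lem:basic}(d) we have $[\Delta_{r^-}]_r\le\Lambda$. So $e_r[\varphi]_r\le2\omega_r$. The polynomial $\psi=J_{x_r}(\pi_{\beta'}^{\tau\rho}\varphi)$ is within $\eta'$ of $\pi_\beta^{\tau\rho}$. The terms removed by $J_{x_r}$ come from terms of $\varphi$ of degree above $|\alpha|$, so their norm is at most $2Uo_i$. Both parts of Lemma~\ref{lem:basic}(b) now give $e_r[\psi]_r\le C(\omega_r+Uo_i)$.

Altogether,
$$
\gamma_{r_i}(\cA',\tau\rho,\eta(\cA'))\le\gamma_{r_i}(\cA',\tau\rho,\eta')\le\gamma_{r_i}+C\omega_{r_i}+CU^2v(\bar z_i).
$$
The sum over a phase is at most $\Gamma+C+CC_1U^2$, which is at most $\Gamma'$ for a suitable $C_2$. Also $\tau_i\rho_i\ge1/\eta\ge1/\eta(\cA')$. So the induction hypothesis covers $r_q$, as required.

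\emph{Step 5: conclusion.} By convexity and~\eqref{eq:bounds}, we have $[g-P_r]_r\le B_2$ while a replacement runs. The identity
$$
P_r-P_{r^-}=(w_r-w_{r^-})\Delta_{r^-}+(1-w_r)(X_r-X_{r^-})+w_r(Y_r-Y_{r^-})
$$
gives $|P_r-P_{r^-}|_r\le(\Lambda+B_2)e_r$, including at the last step. At a node $r$ where the replacement ends, $P_r=Y_{r^-}$ and
$$
[g-P_r]_r\le C_0B_0(B')^J=B_1 .
$$
The next replacement can therefore start at $r$ with the same constants. Continuing in this way defines $P$ on all of $\cR$, with $B=\Lambda+B_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Apply Lemma~\ref{lem:main} at the root with $\cA=\emptyset$, $\Gamma=0$ and $\tau_i=1/\eta(\emptyset)$. Then $\cR$ contains every inner node. For a leaf $\lambda$ with parent $t$, the set $S=\{\lambda\}$ shows that $|g(\lambda)-P_t(x_\lambda)|\le[g-P_t]_t\,e_\lambda$. Adding this constant to $P_t$ defines $P_\lambda$.
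\end{proof}

\section{Noisy Systems}\label{sec:noise}

We return to the matrix~\eqref{eq:M} and assume in this section that every $\sigma_i$ is positive. No constant will depend on the noise levels. From now on $C$ depends only on $d$ and $\nu$. We take $n=\lceil m\rceil$ and the corresponding $k_0$.

A dyadic cube $Q$ of level $\ell\ge0$ has side $\delta_Q=2^{-\ell}$ and center $x_Q$. Its closed concentric triple is $3Q$. Fix smooth functions $\theta_Q\ge0$, supported in $3Q$, that sum to one on each level and satisfy $|\partial^\alpha\theta_Q|\le C\delta_Q^{-|\alpha|}$ for $|\alpha|\le n+1$. A \emph{$Q$-atom} is a smooth real function $\psi$ supported in $3Q$ with $|\partial^\alpha\psi|\le\delta_Q^{\nu-|\alpha|}$ for $|\alpha|\le n+1$. Choose a last level $\ell_*\ge0$ with
\begin{equation}\label{eq:last}
N\,2^{-2\nu\ell_*}\le\min_i\sigma_i^2 .
\end{equation}
Let $\mathcal I$ be the finite index set made up of the numbers $1,\dots,N$ and the cubes $Q$ of level at most $\ell_*$ such that $3Q$ contains a sample point. For $\xi\in\R^N$ define a nonnegative vector $\mu(\xi)\in\R^{\mathcal I}$ by
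$$
\mu_i(\xi)=\sigma_i|\xi_i|,\qquad\mu_Q(\xi)=\sup\Big\{\Big|\sum_i\xi_i\psi(x_i)\Big|:\psi\text{ is a }Q\text{-atom}\Big\}.
$$

\begin{lemma}\label{lem:upper}
There is a symmetric matrix $\mtx{T}$ with nonnegative entries and $\|\mtx{T}\|\le C$ such that $|\xi^T\mtx{M}\zeta|\le\mu(\xi)^T\mtx{T}\mu(\zeta)$ for all $\xi,\zeta\in\R^N$.
\end{lemma}

\begin{proof}
A smooth dyadic partition of frequency space gives $K=\sum_{\ell\ge0}K_\ell$ with even functions $K_\ell$. Integration by parts gives
$$
|\partial^\alpha K_\ell(x)|\le C2^{\ell(|\alpha|-2\nu)}(1+2^\ell|x|)^{-d-1}\qquad(|\alpha|\le2n+2).
$$
Let $Q,Q'$ have level $\ell\le\ell_*$, and put $t_{QQ'}=(1+2^\ell|x_Q-x_{Q'}|)^{-d-1}$. The function $\Psi(x,x')=\theta_Q(x)K_\ell(x-x')\theta_{Q'}(x')$ satisfies
$$
|\partial_x^\alpha\partial_{x'}^\beta\Psi|\le Ct_{QQ'}\,\delta_Q^{\nu-|\alpha|}\delta_Q^{\nu-|\beta|}\qquad(|\alpha|,|\beta|\le n+1).
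$$
Hence $\sum_j\zeta_j\Psi(\cdot,x_j)$ is $Ct_{QQ'}\mu_{Q'}(\zeta)$ times a $Q$-atom, and
$$
\Big|\sum_{i,j}\xi_i\zeta_j\Psi(x_i,x_j)\Big|\le Ct_{QQ'}\,\mu_Q(\xi)\mu_{Q'}(\zeta).
$$
By~\eqref{eq:last}, the levels above $\ell_*$ contribute at most $CN^{-1}\sum_{i,j}\mu_i(\xi)\mu_j(\zeta)$. The noise contributes at most $\sum_i\mu_i(\xi)\mu_i(\zeta)$. These coefficients form a symmetric matrix with bounded row sums.
\end{proof}

The next lemma is where the tree theorem enters. We let every sequence of overlapping cubes carry its own polynomial, and we average with products of the functions $\theta_Q$. With this choice, polynomials on different branches do not have to agree with each other.

\begin{lemma}\label{lem:compare}
Let $f_1,\dots,f_N\in\cH$ and let $y\in\R^{\mathcal I}$ be nonnegative. Suppose that
\begin{equation}\label{eq:hyp}
\Big|\sum_i\xi_if_i\Big|\le\langle\mu(\xi),y\rangle
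\end{equation}
for every $\xi$ with at most $k_0$ nonzero entries. Then $\sum_{i,j}(\mtx{M}^{-1})_{ij}\langle f_i,f_j\rangle\le C\|y\|_2^2$.
\end{lemma}

\begin{proof}
We may assume that $y$ is positive on $\mathcal I$, and we set $y_Q=0$ for all other cubes. Let $y_Q^*$ be the sum of $y_{Q'}$ over the cubes $Q'$ of the same level as $Q$ with $\|x_{Q'}-x_Q\|_\infty\le8\delta_Q$.

\emph{The trees.} A node of level $\ell\le\ell_*$ is a sequence $s=(Q_0,\dots,Q_\ell)$ in which $Q_j$ has level $j$ and $3Q_0\cap\dots\cap3Q_\ell$ contains a sample point. Its parent is obtained by deleting the last cube. It has the center and scale of $Q_\ell$, and the tolerance
$$
e_s=\sum_{j\le\ell}2^{-(n+1/2)(\ell-j)}2^{-j\nu}y_{Q_j}^* .
$$
A node $s$ of level $\ell_*$ has one leaf $(s,i)$ for each $x_i$ in that intersection. The leaf has center $x_i$, scale $2^{-\ell_*-1}$, tolerance $e_s+\sigma_iy_i$ and datum $g(s,i)=f_i$. Above each node $(Q_0)$ we place a root with the same center and tolerance and with scale $2$. We obtain finitely many scale trees.

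\emph{Small sets of leaves.} Take at most $k_0$ leaves of one tree, and let $S$ be the set of their sample indices. Consider the vectors
\begin{equation}\label{eq:rep}
\Big(\sum_Qy_Q\psi_Q(x_i)+\sigma_iy_it_i\Big)_{i\in S},\qquad\psi_Q\text{ a }Q\text{-atom},\quad|t_i|\le1 .
\end{equation}
They form a symmetric convex set with support function $\langle\mu(\xi),y\rangle$. By~\eqref{eq:hyp}, for each unit vector $h$ the vector $(\langle f_i,h\rangle)_{i\in S}$ lies in its closure. It is therefore twice a vector of the form~\eqref{eq:rep}. Let $G_r=2\sum_{Q\text{ of level }\ell}y_Q\psi_Q$ at nodes $r$ of level $\ell$. Let $G_r=2\sigma_iy_it_i$ at the chosen leaves, and $G_r=0$ at the other leaves. Lemma~\ref{lem:basic}(a) gives a fit of $\langle g,h\rangle$ on the chosen leaves with cost $C$.

By Theorem~\ref{thm:tree} there are increments $u_r\in\cP\otimes\cH$ with $|u_r|_r\le Ce_r$ whose sum along the path to each leaf $(s,i)$ takes the value $f_i$ at $x_i$.

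\emph{Averaging.} For $s=(Q_0,\dots,Q_\ell)$ put $W_s=\theta_{Q_0}\cdots\theta_{Q_\ell}$. Define
$$
F_\ell=\sum_{s\text{ of level }\ell}W_su_s,\qquad F=\sum_{\ell=0}^{\ell_*}F_\ell .
$$
Expand $\partial^\alpha W_s$ by the product rule and sum the absolute values over all sequences of cubes. Each undifferentiated factor sums to one, and at most $n+1$ factors are differentiated. Thus
\begin{equation}\label{eq:weights}
\sum_{s\text{ of level }\ell}|\partial^\alpha W_s|\le C\Big(\sum_{j\le\ell}2^j\Big)^{|\alpha|}\le C2^{\ell|\alpha|}\qquad(|\alpha|\le n+1).
\end{equation}
On the support of $W_s$ we have $|\partial^\alpha u_s|\le C2^{\ell|\alpha|}e_s$ and $e_s\le E_\ell$, where
$$
E_\ell=\sum_{j\le\ell}2^{-(n+1/2)(\ell-j)}2^{-j\nu}\sum_{Q\text{ of level }j}y_Q^*\mathbf 1_{3Q} .
$$
So $|\partial^\alpha F_\ell|\le C2^{\ell|\alpha|}E_\ell$ for $|\alpha|\le n+1$. Let $y^{(j)}$ be the part of $y$ on level $j$. Then
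$$
\|E_\ell\|_{L^2}\le C2^{-\ell m}c_\ell,\qquad c_\ell=\sum_{j\le\ell}2^{-(n+1/2-m)(\ell-j)}\|y^{(j)}\|_2 .
$$
Since $n\ge m$, Young's inequality gives $\sum c_\ell^2\le C\|y\|_2^2$. Interpolating between $L^2$ and $H^{n+1}$ gives $\|F_\ell\|_{H^{m\pm1/2}}\le C2^{\pm\ell/2}c_\ell$. For $j\le\ell$ it follows that
$$
|\langle F_j,F_\ell\rangle_{H^m}|\le\|F_j\|_{H^{m+1/2}}\|F_\ell\|_{H^{m-1/2}}\le C2^{-(\ell-j)/2}c_jc_\ell .
$$
Hence $\|F\|_{H^m}^2\le C\|y\|_2^2$.

\emph{The residual.} At a sample point $x_i$, the weights of the nodes of level $0$ sum to one. The weight of a node of level below $\ell_*$ is the sum of the weights of its children. Therefore
$$
f_i-F(x_i)=\sum_{s\text{ of level }\ell_*}W_s(x_i)\,u_{(s,i)}(x_i),
$$
where only terms with $W_s(x_i)\ne0$ are included. The norm of this vector is at most $C(\sigma_iy_i+2^{-\nu\ell_*}\|y\|_2)$. By~\eqref{eq:last} we get $\sum_i|f_i-F(x_i)|^2/\sigma_i^2\le C\|y\|_2^2$.

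Finally, $\vct{b}^T\mtx{M}^{-1}\vct{b}$ is the least squared norm of a solution of~\eqref{eq:system}. Apply this to each coordinate of $\cH$ and add.
\end{proof}

For a matrix $\mtx{G}$, let $|\mtx{G}|$ be the matrix of absolute values of its entries.

\begin{theorem}\label{thm:noise}
There is $\kappa=\kappa(d,\nu)\ge2$ with the following property. If all $\sigma_i>0$, then there is a matrix $\mtx{B}$, with finitely many rows and at most $k_0$ nonzero entries in each row, such that
$$
\mtx{M}^{-1}\preceq\mtx{B}^T\mtx{B}\preceq\kappa\mtx{M}^{-1}\qquad\text{and}\qquad\big\|\,|\mtx{B}\mtx{M}\mtx{B}^T|\,\big\|\le\kappa .
$$
\end{theorem}

\begin{proof}
Let $C_3$ be the constant of Lemma~\ref{lem:compare}. Consider the convex cone of pairs
$$
\Big(\sum_j\xi_j\xi_j^T,\ \sum_j\mu(\xi_j)\mu(\xi_j)^T\Big),
$$
taken over finite families of vectors $\xi_j\in\R^N$ with at most $k_0$ nonzero entries. We claim that it meets the open convex set of pairs of symmetric matrices $(\mtx{U},\mtx{W})$ with $\mtx{U}\succ\mtx{M}^{-1}$ and $\mtx{W}\prec2C_3\mtx{I}$.

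If not, some nonzero functional $\tr(\mtx{X}\mtx{U})-\tr(\mtx{Y}\mtx{W})$ is nonpositive on the cone and nonnegative on the open set. The second condition gives $\mtx{X},\mtx{Y}\succeq0$ and
$$
\tr(\mtx{X}\mtx{M}^{-1})\ge2C_3\tr\mtx{Y}.
$$
Write $X_{ij}=\langle f_i,f_j\rangle$, and let $y$ be the vector of square roots of the diagonal entries of $\mtx{Y}$. The first condition gives, for every $\xi$ with at most $k_0$ nonzero entries,
$$
\Big|\sum_i\xi_if_i\Big|^2\le\mu(\xi)^T\mtx{Y}\mu(\xi)\le\langle\mu(\xi),y\rangle^2 .
$$
Lemma~\ref{lem:compare} now shows that $\tr(\mtx{X}\mtx{M}^{-1})\le C_3\tr\mtx{Y}$. Thus $\mtx{Y}=0$ and $\mtx{X}=0$, a contradiction.

Take a family in the intersection. Let $\mtx{B}$ have rows $\xi_j^T$ and let $\mtx{Z}$ have rows $\mu(\xi_j)^T$. By Lemma~\ref{lem:upper}, $|\mtx{B}\mtx{M}\mtx{B}^T|\le\mtx{Z}\mtx{T}\mtx{Z}^T$ entrywise. So its norm is at most $2C_3\|\mtx{T}\|$, and we take $\kappa\ge2$ to be a constant bounding this. Then $\|\mtx{M}^{1/2}\mtx{B}^T\mtx{B}\mtx{M}^{1/2}\|=\|\mtx{B}\mtx{M}\mtx{B}^T\|\le\kappa$, which is the remaining inequality.
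\end{proof}

\section{Further improvements}\label{sec:improve}

The bound on absolute values in Theorem~\ref{thm:noise} says more than spectral equivalence. It allows us to correct $\mtx{B}$ by a polynomial in its Gram matrix and then make the rows sparse again by sampling, as in Maurey's empirical method~\cite{Pis}.

\begin{lemma}\label{lem:improve}
Suppose that all $\sigma_i>0$, and let $0<\epsilon<1$. There are finitely many vectors $\zeta_l$, each with at most $C\epsilon^{-C}$ nonzero entries, such that
$$
(1-\epsilon)^2\mtx{M}^{-1}\preceq\sum_l\zeta_l\zeta_l^T\preceq(1+\epsilon)\mtx{M}^{-1}.
$$
\end{lemma}

\begin{proof}
Take $\mtx{B}$, with rows $\xi_j^T$, from Theorem~\ref{thm:noise}. Write $(1-z)^{-1/2}=\sum_{l\ge0}a_lz^l$, where $0<a_l\le1$. Put
$$
q=\lceil\kappa\log(\kappa/\epsilon)\rceil,\qquad p(t)=\kappa^{-1/2}\sum_{l<q}a_l(1-t/\kappa)^l .
$$
For $1\le t\le\kappa$ we have $0\le1-\sqrt t\,p(t)\le\kappa(1-1/\kappa)^q\le\epsilon$.

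Let $\mtx{H}=p(\mtx{B}\mtx{M}\mtx{B}^T)$ and $\mtx{S}=\mtx{M}^{1/2}\mtx{B}^T\mtx{B}\mtx{M}^{1/2}$. The spectrum of $\mtx{S}$ lies in $[1,\kappa]$, and $\mtx{B}^T\mtx{H}^2\mtx{B}=\mtx{M}^{-1/2}\mtx{S}\,p(\mtx{S})^2\mtx{M}^{-1/2}$. Hence
\begin{equation}\label{eq:poly}
(1-\epsilon)^2\mtx{M}^{-1}\preceq\mtx{B}^T\mtx{H}^2\mtx{B}\preceq\mtx{M}^{-1}.
\end{equation}

Since $\|\,|\mtx{I}-\mtx{B}\mtx{M}\mtx{B}^T/\kappa|\,\|\le2$, we have $\|\,|\mtx{H}|\,\|\le2^q$. Put $A=2^{q+1}$. The positive vector $v=\sum_{l\ge0}(|\mtx{H}|/A)^l\mathbf 1$ satisfies $|\mtx{H}|v\le Av$ entrywise. For each row index $i$ define a random vector $Y_i$ by
$$
Y_i=\operatorname{sign}(H_{ij})\,\frac{Av_i}{v_j}\,\xi_j\qquad\text{with probability }\frac{|H_{ij}|v_j}{Av_i},
$$
and let $Y_i=0$ with the remaining probability. Its mean is the $i$th row of $\mtx{H}\mtx{B}$. By the symmetry of $\mtx{H}$,
$$
\sum_i\E\,Y_iY_i^T=\sum_j\frac A{v_j}\Big(\sum_i|H_{ij}|v_i\Big)\xi_j\xi_j^T\preceq A^2\mtx{B}^T\mtx{B}\preceq A^2\kappa\mtx{M}^{-1}.
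$$
Let $\bar Y_i$ be the average of $T=\lceil A^2\kappa/\epsilon\rceil$ independent copies of $Y_i$. Then
$$
\mtx{B}^T\mtx{H}^2\mtx{B}\preceq\sum_i\E\,\bar Y_i\bar Y_i^T\preceq\mtx{B}^T\mtx{H}^2\mtx{B}+\epsilon\mtx{M}^{-1}.
$$
The middle term is a finite sum of matrices $\zeta\zeta^T$, and each $\zeta$ has at most $k_0T\le C\epsilon^{-C}$ nonzero entries. Together with~\eqref{eq:poly} this proves the lemma.
\end{proof}

It remains to reduce the number of rows. We use the following theorem of Batson, Spielman and Srivastava~\cite{BSS}. If $\mtx{W}=\sum_l\zeta_l\zeta_l^T$ is a positive definite $N\times N$ matrix and $0<\epsilon<1$, then there are weights $c_l\ge0$, at most $\lceil N/\epsilon^2\rceil$ of them nonzero, such that
\begin{equation}\label{eq:BSS}
(1-\epsilon)^2\mtx{W}\preceq\sum_lc_l\zeta_l\zeta_l^T\preceq(1+\epsilon)^2\mtx{W}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
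Suppose first that all $\sigma_i>0$. Apply Lemma~\ref{lem:improve} and then~\eqref{eq:BSS}, both with $\epsilon=\varepsilon/4$. Let the rows of $\mtx{L}$ be the vectors $\sqrt{c_l}\,\zeta_l^T$ with $c_l>0$. The required inequalities follow from $(1-\varepsilon/4)^4\ge1-\varepsilon$ and $(1+\varepsilon/4)^3\le1+\varepsilon$.

In general, replace each $\sigma_i$ by $\sigma_i+1/l$ and let $l\to\infty$. After padding with zero rows, the resulting matrices $\mtx{L}$ have a fixed size. They are bounded because $\mtx{M}$ is positive definite. Any limit point has the stated sparsity and satisfies the stated inequalities.
\end{proof}

\section{Discussion}\label{sec:discuss}

For the sampling system~\eqref{eq:system}, Theorem~\ref{thm:main} shows that the matrix $\mtx{\Omega}$ of Needell and Ward has an almost ideal counterpart. The differences of two rows are replaced by combinations of boundedly many rows, and the positions of the samples no longer affect the rate bound.

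A constant-factor version holds for many other kernels. Suppose that the reproducing kernel Hilbert space of a kernel is $H^m(\R^d)$ with an equivalent norm. Its Gram matrices are then spectrally equivalent to $\mtx{M}$, with constants given by the equivalence of norms. The same $\mtx{L}$ is therefore a preconditioner for that kernel, with a condition number bounded independently of the points.

\subsection{Noisy systems}

For evenly spread points, the sparsity in~\cite{SSO,SKO} grows only logarithmically with $1/\varepsilon$. Clustered noisy samples force polynomial growth. The proof is the familiar trace argument for sparsifiers of the complete graph.

\begin{proposition}\label{prop:lower}
Let $0<\varepsilon\le\frac12$ and $N\ge2/\varepsilon^2$. Take $\sigma_i^2=K(0)$ for all $i$, and let the points be sufficiently close together. Then every symmetric matrix $\mtx{W}$ with $(1-\varepsilon)\mtx{M}^{-1}\preceq\mtx{W}\preceq(1+\varepsilon)\mtx{M}^{-1}$ has at least $N/(64\varepsilon^2)$ nonzero entries.
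\end{proposition}

\begin{proof}
Rescale $\mtx{M}$ so that $K(0)=1$. Then $\mtx{M}^{-1}\preceq\mtx{I}$, so $\|\mtx{W}-\mtx{M}^{-1}\|\le\varepsilon$. As the points coalesce, $\mtx{M}^{-1}$ tends to $\mtx{I}-\mathbf 1\mathbf 1^T/(N+1)$. For close points we thus have $\tr\mtx{M}^{-1}>N-1$ and $\mathbf 1^T\mtx{M}^{-1}\mathbf 1<1$, and the off-diagonal part of $\mtx{M}^{-1}$ has Frobenius norm below $1$.

The off-diagonal entries of $\mtx{W}$ therefore sum to at most $\frac32-\frac{N-1}2\le-N/4$. Their Euclidean norm is at most $1+\varepsilon\sqrt N\le2\varepsilon\sqrt N$. By the Cauchy--Schwarz inequality, at least $(N/4)^2/(4\varepsilon^2N)$ of them are nonzero.
\end{proof}

\subsection{Future Work}

The main open problem is to compute $\mtx{L}$ in nearly linear time. Our proof obtains it from a separation argument over all small subsets of the samples. The constants are a second problem. The value of $k_0$ given by Lemma~\ref{lem:helly} is a tower of exponentials, and the exponent of $1/\varepsilon$ is of the order of $\kappa$. We do not know whether $O(N/\varepsilon^2)$ nonzero entries always suffice, which would match Proposition~\ref{prop:lower}.

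Finally, the argument uses finite smoothness in an essential way. It says nothing about Gaussian kernels, or about the bandlimited functions that motivated~\cite{NW}.

\end{document}
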